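\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf X}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Excess}{\mathcal E}
\newcommand{\Mk}{\mathfrak M}
\newcommand{\Res}{\mathfrak R_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\pt}[1]{\medskip\noindent\textit{\underline{#1}}}

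\title{Sharp Horizon Dependence in Doeblin-Anchored\\ Contrastive Learning of Markov Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transition kernel is fitted one step at a time and then run for many steps. We determine how much accuracy this must cost. For $\beta$-H\"older transition densities on $[0,1]^d$ bounded below by $\kappa\ge0$, the minimax total-variation error for the law of an $m$-step path, given $n$ observed transitions, has order
\[
 \min\Bigl\{1,\ \sqrt m\,(\kappa+1/m)^{-d/(2\beta+2d)}\,n^{-\beta/(2\beta+2d)}\Bigr\}.
\]
When the density may vanish, the exponent of the horizon is $(\beta+2d)/(2\beta+2d)$, strictly between $1/2$ and $1$. The rate improves by polynomial factors on the linear-in-horizon guarantee of \citet{xu2026} for anchored contrastive learning, and on the guarantee obtained by tensorizing an optimal Hellinger rate. The proof starts from a sharp transfer inequality which matches horizon $m$ with anchor strength $1/m$. By gluing scores fitted at dyadic anchor strengths, we build one valid Markov kernel that attains the rate for all $m$, $\beta$ and $\kappa$, with no logarithmic loss. The result holds for independent transition pairs under coverage. It also holds for forecasting the continuation of one trajectory, without stationarity, mixing or coverage.
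\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a Markov kernel is estimated from $n$ transitions and then used to simulate $m$ steps. Two classical arguments bound the error of the simulated path. Coupling multiplies the one-step total-variation error by $m$. Tensorization multiplies the one-step Hellinger error by $\sqrt m$, but the Hellinger error is larger when some transitions are rare. This paper asks for the best possible joint dependence on $n$ and $m$ in a nonparametric model. Neither argument gives it.

We work in the framework of \citet{xu2026}. There the target $K_0$ is mixed with a restart law $\nu$, the density of $(1-\eps)K_0+\eps\nu$ is learned by classification against $\nu$, and the fitted score is mapped back to a valid kernel. The main transfer theorem of that paper bounds the $m$-step error, under coverage, by a constant times
\begin{equation}
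 m\,\Excess^{1/2},
 \label{eq:old}
\end{equation}
where $\Excess$ is the excess contrastive risk. For $\beta$-H\"older kernels on $[0,1]^d$ this gives $m\,n^{-\beta/(2\beta+2d)}$ up to logarithms. The accompanying lower bound concerns only one-step $L^2$ error, and the anchor strength $\eps$ is held fixed throughout.

Our starting point is that the anchor strength should be tied to the horizon. Anchoring makes the loss measure relative errors where the transition density exceeds $\eps$, and absolute errors where it is smaller. A path of length $m$ makes the same distinction at level $1/m$. Errors on transitions that occur many times partly cancel, whereas errors on transitions that are unlikely to occur at all add up. We show that the factor $m$ in \eqref{eq:old} can be replaced by $\sqrt{m(1+m\eps)}$, and by nothing of smaller order. Weakening the anchor makes the contrastive problem harder, and the two effects balance at $\eps\asymp1/m$. Table~\ref{tab:rates} shows the outcome.

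\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
 & $m$-step path error & $\beta=d=1$, $m=n^{1/6}$\\
\midrule
\citet{xu2026}, up to logarithms & $m\,n^{-\frac{\beta}{2\beta+2d}}$ & $n^{-1/12}$\\
Tensorized Hellinger rate & $m^{\frac12}\,n^{-\frac{\beta}{2\beta+4d}}$ & $n^{-1/12}$\\
Minimax rate (Theorem~\ref{thm:main}) & $m^{\frac{\beta+2d}{2\beta+2d}}\,n^{-\frac{\beta}{2\beta+2d}}$ & $n^{-1/8}$\\
\bottomrule
\end{tabular}
\caption{Rates for H\"older transition densities that may vanish. All entries are capped at one.}
\label{tab:rates}
\end{table}

We make four contributions.
\begin{itemize}[leftmargin=2em]
\item \textbf{A sharp transfer inequality.}
Theorem~\ref{thm:transfer} improves \eqref{eq:old} for the same reconstruction map. Its constant does not deteriorate as $\eps\downarrow0$, and the target density need not be bounded. Two states suffice to show that the new factor is optimal.

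\item \textbf{Oracle inequalities for vanishing anchors.}
Theorem~\ref{thm:oracle} is uniform in the anchor strength. Its trajectory version needs no thinning and controls the error along the next $m$ states.

\item \textbf{One kernel for all horizons.}
Theorem~\ref{thm:glue} combines scores fitted at several anchor strengths, using each one where the density is comparable to its anchor. The horizon need not be known during training.

\item \textbf{The minimax rate.}
Theorem~\ref{thm:main}, our main result, gives upper and lower bounds that match in $n$, $m$ and $\kappa$. The lower bound applies to all estimators of the path law, including non-Markov ones.
\end{itemize}

\section{Related Work}
\label{sec:related}

Five strands of earlier work bear on our results.

\paragraph{Anchored contrastive estimation.}
Noise-contrastive estimation is due to \citet{gutmann2012}. \citet{li2026} mix the target density with the reference before contrasting, and \citet{xu2026} develops this construction for Markov kernels. The contrastive loss, the de-anchoring and Markovization maps, and the coverage coefficient used below all come from the last paper.

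\paragraph{Transition densities and low-density regions.}
One-step rates are well understood; see \citet{lacour2007} for quadratic loss and \citet{li2022} for conditional densities in total variation. \citet{sart2014} obtains adaptive Hellinger bounds, averaged over the observed states, with no mixing assumption. \citet{patschkowski2016} show that a H\"older density can be estimated faster at points where it is small. The same phenomenon is responsible for our exponent.

\paragraph{Total variation over many steps.}
Bounds on total variation through accumulated conditional Hellinger distances go back at least to \citet{kabanov1986}. For product measures, \citet{kontorovich2024} shows that the coordinate distances determine the joint distance only up to a factor of order $\sqrt m$. Constant-factor formulas were recently found by \citet{avital2026} and, for Bernoulli products, by \citet{smirnov2026}. Thus the coexistence of linear and square-root accumulation is known for a given pair of product measures. We need an upper bound for Markov paths in terms of a loss that can be learned.

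\paragraph{Horizon dependence in sequence learning.}
\citet{foster2024} analyze log-loss behavior cloning through the Hellinger distance between trajectories. \citet{xuyuan2026} study the horizon dependence of autoregressive learning in joint Kullback--Leibler divergence. These works use losses that tensorize, while the exponent found here comes from the failure of total variation to do so.

\paragraph{Aggregation and prediction without mixing.}
Our oracle inequalities use the exponential-moment method of \citet{barron1991} and \citet{zhang2006}. Averaging over sample sizes appears in \citet{yang1999}. \citet{han2023} average over suffixes of a stationary finite-state chain to predict its next state without a spectral gap. We borrow this device, apply it to blocks of $m$ steps, and take a pointwise median to obtain a single score.

\paragraph{Summary of positioning.}
To our knowledge, the joint minimax rate in sample size and horizon has not been determined before for this model. The new elements are that rate, the correspondence between anchor strength and horizon, and the construction of one kernel that is optimal at every horizon.

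\section{Setup}
\label{sec:setup}

\subsection{Kernels, path laws, and sampling models}

Let $\X$ be a standard Borel space and let $\nu$ be a probability measure on it from which we can sample. All functions are jointly measurable, and all densities are taken with respect to $\nu$. The target is $K_0(x,\mathrm dy)=k_0(x,y)\nu(\mathrm dy)$. \citet{xu2026} uses a separate dominating measure under which $\nu$ has density $r$; dividing by $r$ gives our notation and changes neither the risk nor the reconstructed kernel.

Write $P^m_{\xi,K}$ for the law of $(X_0,\dots,X_m)$ under the initial law $\xi$ and the kernel $K$, and put
\[
 d_{\xi,m}(K,L):=\TV(P^m_{\xi,K},P^m_{\xi,L}).
\]
A subscript $x$ stands for the point mass at $x$. By data processing, $d_{\xi,m}$ also bounds the errors of the marginals and normalized occupation measures up to time $m$.

We consider two sampling models, with $n\ge2$.
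\begin{itemize}[leftmargin=3em]
\item[(P)] We observe independent pairs $(X_i,Y_i)_{i=1}^n$ with $X_i\sim\mu$ and $Y_i\mid X_i\sim K_0(X_i,\cdot)$. The goal is to estimate $P^m_{\xi,K_0}$.
\item[(T)] We observe a trajectory $X_0,\dots,X_n$ of $K_0$ with an arbitrary initial law. The goal is to estimate $P^m_{X_n,K_0}$, the law of its continuation. In this model we set $\mu:=\nu$.
\end{itemize}
The coverage coefficient is
\[
 C_{\xi,\mu,m}:=\max_{0\le t<m}\Bigl\|\frac{\mathrm d(\xi K_0^t)}{\mathrm d\mu}\Bigr\|_{L^\infty(\mu)}\ge1 .
\]
Statements involving it are made only when these derivatives exist and are bounded. If $\xi=\mu=\nu$, then $C_{\xi,\mu,m}\le\sup k_0$ for every $m$.

\subsection{The anchored loss and Markovization}

Fix an integer $\tau\ge1$ and set $\theta:=1/(4(1+\tau))$. Each observed transition $(X,Y)$ is augmented to a block $B=(X,Y,\widetilde Y,Z_1,\dots,Z_\tau)$ with independent draws $\widetilde Y,Z_1,\dots,Z_\tau$ from $\nu$. This gives blocks $B_1,\dots,B_n$. In model (T), $B_t$ contains $(X_{t-1},X_t)$.

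For $\eps\in(0,1)$ the anchored target is $a_0:=(1-\eps)k_0+\eps$. A positive score $a$ has posterior $\eta_a:=a/(a+\tau)$ and loss
\[
 \mathcal L_a(B):=-(1-\eps)\log\eta_a(X,Y)-\eps\log\eta_a(X,\widetilde Y)-\sum_{j=1}^\tau\log\{1-\eta_a(X,Z_j)\}.
\]
Put $D_a:=\mathcal L_a-\mathcal L_{a_0}$. The excess risk is $\Excess(a):=\int\E[D_a(B)\mid X=x]\,\mu(\mathrm dx)$.

The Markovization of a bounded function $g$ is the transition density
\[
 \Mk g(x,y):=g^+(x,y)\Big/\int g^+(x,y')\,\nu(\mathrm dy'),
\]
with $\Mk g(x,\cdot):=1$ when the denominator is zero.

\subsection{Anchored Hellinger discrepancies}

For $s,u,v\ge0$ and a nonnegative function $g$, define
\[
 \rho_s(u,v):=\bigl|\sqrt{u+s}-\sqrt{v+s}\bigr|,\qquad
 H_s^2(g;x):=\int\rho_s^2\bigl(k_0(x,y),g(x,y)\bigr)\,\nu(\mathrm dy).
\]
The shift $s$ corresponds to the anchor strength $\eps=s/(1+s)$. Along a path $(x_0,\dots,x_{m-1})$ the accumulated discrepancy is
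\[
 V_s(g):=\sum_{t=0}^{m-1}H_s^2(g;x_t).
\]
We write $V_s^{(t)}(g)$ for its value along the segment $(X_t,\dots,X_{t+m-1})$ of a $K_0$-chain.

\section{Risk Geometry, Oracle Bounds, and Multi-Anchor Reconstruction}
\label{sec:estimation}

The goal of this section is a kernel for which $1\wedge V_{1/m}$ is small for every $m$. Section~\ref{sec:dynamics} will show that this quantity controls the path law.

\subsection{Risk geometry uniformly in the anchor}

Since the anchor will tend to zero, we need calibration inequalities that involve no lower envelope.

\begin{theorem}[Anchor-uniform risk geometry]
\label{thm:geometry}
Let $\eps\in(0,1)$ and $0<a\le\Gamma$. Put
\[
 h^2(a;x):=\int(\sqrt a-\sqrt{a_0})^2(x,y)\,\nu(\mathrm dy),\qquad
 \chi^2(a;x):=\int\frac{(a-a_0)^2}{a}(x,y)\,\nu(\mathrm dy).
\]
For every $x$ the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \textbf{Exponential moments.}
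\[
 \E[e^{-2\theta D_a}\mid X=x]\le1-\frac{2\theta\tau}{\Gamma+\tau}h^2(a;x),\qquad
 \E[e^{4\theta D_a}\mid X=x]\le1+4\theta\chi^2(a;x).
\]
\item \textbf{Calibration.}
\[
 \frac{\tau}{\Gamma+\tau}h^2(a;x)\le\E[D_a\mid X=x]\le\chi^2(a;x).
\]
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:geometry} contains the proof.

\subsection{Oracle inequalities at one anchor strength}

\begin{assumption}[Bounded target and weighted candidates]
\label{ass:bounds}
For some $M\ge4$ we have $k_0\le M$ everywhere. The class $\G$ is countable, its members take values in $[0,M]$, and $\pi$ is a probability measure on $\G$ charging every member.
\end{assumption}

Fix $s\in(0,1]$ and let $\eps=s/(1+s)$. A candidate $g\in\G$ defines the score $a_g:=(g+s)/(1+s)$. The relevant index of resolvability is
\[
 \Res(s):=\inf_{g\in\G}\Bigl\{\iint\frac{(g-k_0)^2}{g+s}\dd\nu\dd\mu+\frac{\log(e/\pi(g))}{n}\Bigr\}.
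\]

In model (P), let $\widehat g_s$ be the first minimizer, in a fixed enumeration of $\G$, of
\[
 2\theta\sum_{i=1}^n\mathcal L_{a_g}(B_i)+\log\frac1{\pi(g)} .
\]
A minimizer exists because the loss is nonnegative and the penalty has finite sublevel sets.

In model (T), define probability measures on $\G$ by
\[
 \Pi_{i,t}(g)\propto\pi(g)\exp\Bigl\{-\theta\sum_{u=i+1}^t\mathcal L_{a_g}(B_u)\Bigr\}\quad(0\le i\le t),\qquad
 \overline\Pi:=\frac1n\sum_{i=1}^n\Pi_{i,n},
\]
and let $\widehat g_s$ be the pointwise median
\[
 \widehat g_s(x,y):=\inf\bigl\{v:\overline\Pi\{g:g(x,y)\le v\}\ge1/2\bigr\}.
\]
Both estimators are jointly measurable, take values in $[0,M]$, and do not depend on $m$.

\begin{theorem}[Oracle inequalities for vanishing anchors]
\label{thm:oracle}
Under Assumption~\ref{ass:bounds} there is a constant $C=C(M,\tau)$ such that the following hold for all $s\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
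\item \textbf{Independent pairs.} In model (P), for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \int H_s^2(\widehat g_s;x)\,\mu(\mathrm dx)\le C\Bigl\{\Res(s)+\frac{\log(1/\delta)}n\Bigr\}.
\]
\item \textbf{One trajectory.} In model (T), for $1\le m\le n$,
\[
 \E\bigl[1\wedge V_s^{(n)}(\widehat g_s)\bigr]\le C\,m\,\Res(s).
\]
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:oracle} contains the proof. The expectation in (ii) includes the unobserved continuation of the chain.

\subsection{Gluing anchors into one valid kernel}

Put $J:=\lceil\log_2n\rceil$ and $s_j:=2^{-j}$ for $0\le j\le J$. At each point $(x,y)$ we lower the anchor until the fitted density rises above it.

\begin{definition}[Multi-anchor reconstruction]
\label{def:glue}
Let $g_0,\dots,g_J$ take values in $[0,M]$. Let $j_*(x,y)$ be the least $j<J$ with $g_j(x,y)\ge s_j$, and set $j_*(x,y):=J$ if there is none. Define, pointwise,
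\[
 \widetilde g:=\min\{g_{j_*},Ms_{j_*}\},\qquad\text{and set}\qquad\widehat k:=\Mk\widetilde g .
\]
The \emph{multi-anchor estimator} $\widehat K_n$ is the kernel with density $\widehat k$ obtained from $g_j=\widehat g_{s_j}$.
\end{definition}

\begin{theorem}[Reconstruction for all horizons]
\label{thm:glue}
Suppose that $0\le\kappa\le k_0\le M$ with $M\ge4$, and put $\mathcal J_\kappa:=\{0\le j\le J:Ms_j\ge\kappa\}$. For every $1\le m\le n$ and along every path,
\[
 1\wedge V_{1/m}(\widehat k)\le160M^2\sum_{j\in\mathcal J_\kappa}(1\wedge ms_j)\,\bigl(1\wedge V_{s_j}(g_j)\bigr).
\]
\end{theorem}
\noindent Appendix~\ref{app:glue} contains the proof. Anchors below $1/m$ are discounted geometrically, and anchors below $\kappa/M$ do not appear at all, although the rule uses neither $m$ nor $\kappa$.

\section{Dynamic Transfer and Minimax Optimality}
\label{sec:dynamics}

\subsection{From contrastive excess risk to path laws}

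\begin{theorem}[Sharp finite-horizon transfer]
\label{thm:transfer}
Let $\xi$ be an initial law and let $m\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \textbf{Path perturbation.} For every kernel $L$ with density $\ell$,
\[
 d_{\xi,m}(K_0,L)\le55\,\Bigl(\E_\xi\bigl[1\wedge V^{(0)}_{1/m}(\ell)\bigr]\Bigr)^{1/2},
\]
where $\E_\xi$ refers to the $K_0$-chain started from $\xi$.
\item \textbf{Excess-risk transfer.} Let $k_0\ge\kappa\ge0$, $\eps\in(0,1)$ and $0<a\le\Gamma$. Let $K_a$ have density $\Mk\{(a-\eps)/(1-\eps)\}$. Then
\[
 d_{\xi,m}(K_0,K_a)\le\frac{500\sqrt{(1+\Gamma/\tau)\,C_{\xi,\mu,m}}}{1-\eps}\;
 \sqrt{m\Bigl(1+\frac{\eps}{\kappa+1/m}\Bigr)}\;\Excess(a)^{1/2}.
\]
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:transfer} contains the proof.

The kernel $K_a$ is exactly the reconstruction of \citet{xu2026}. The horizon factor in (ii) is at most $\sqrt{m(1+m\eps)}\le\sqrt2\,m$, so (ii) contains \eqref{eq:old} up to the constant. The factor is at most $\sqrt{2m}$ whenever $\eps\le\kappa+1/m$.

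\subsection{The minimax rate}

Let $\X=[0,1]^d$ and let $\nu$ be Lebesgue measure. For $\beta>0$ put $l:=\lceil\beta\rceil-1$. The H\"older ball $\mathcal H^\beta(R)$ consists of the functions on $[0,1]^{2d}$ whose partial derivatives of orders $0,\dots,l$ are bounded by $R$, and whose derivatives of order $l$ are $(\beta-l)$-H\"older with constant $R$ for the maximum norm. Let $\K(\beta,R,\kappa)$ be the set of transition densities $k\in\mathcal H^\beta(R)$ with $k\ge\kappa$. Define
\[
 \psi_{n,m}(\beta,\kappa):=\min\Bigl\{1,\ \sqrt m\,(\kappa+1/m)^{-d/(2\beta+2d)}\,n^{-\beta/(2\beta+2d)}\Bigr\}.
\]

\begin{theorem}[Minimax rate in sample size and horizon]
\label{thm:main}
Let $R>1$ and $M:=\max\{4,R\}$. There is a weighted class $(\G,\pi)$, depending only on $(d,R)$, for which the multi-anchor estimator satisfies (i) and (ii) for all $\beta>0$, $\kappa\in[0,1]$ and $k_0\in\K(\beta,R,\kappa)$, with $C=C(\beta,d,R,\tau)$.
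\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \textbf{Independent pairs.} In model (P), for $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $m\ge1$ and all $\xi$,
\[
 d_{\xi,m}(K_0,\widehat K_n)^2\le C\,C_{\xi,\mu,m}\Bigl\{\psi_{n,m}(\beta,\kappa)^2+\frac{m\log(em)\log(1/\delta)}n\Bigr\}.
\]
Moreover $\E\,d_{\xi,m}(K_0,\widehat K_n)^2\le C\,C_{\xi,\mu,m}\,\psi_{n,m}(\beta,\kappa)^2$.
\item \textbf{One trajectory.} In model (T), for every initial law and every $m\ge1$,
\[
 \E\,d_{X_n,m}(K_0,\widehat K_n)^2\le C\,\psi_{n,m}(\beta,\kappa)^2 .
\]
\item \textbf{Lower bound.} There are $R_0<\infty$ and $c>0$, depending only on $(\beta,d)$, such that for all $R\ge R_0$, $\kappa\in[0,1/2]$, $n\ge2$ and $m\ge1$,
\[
 \inf_{\widehat Q}\ \sup_{k_0\in\K(\beta,R,\kappa)}\E\,\TV(\widehat Q,Q_0)\ge c\,\psi_{n,m}(\beta,\kappa).
\]
Here $Q_0=P^m_{\nu,K_0}$ in model (P) with $\mu=\nu$, and $Q_0=P^m_{X_n,K_0}$ in model (T) with $X_0\sim\nu$. The infimum runs over all, possibly randomized, estimators of a law on $\X^{m+1}$. The bound also holds for every $R>1$ and $\kappa\in(0,1)$ if $c$ may depend on $(R,\kappa)$.
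\end{enumerate}
\end{theorem}
\noindent Appendices~\ref{app:upper} and~\ref{app:lower} contain the proof. Some condition such as $R\ge R_0$ is needed at $\kappa=0$, because a small H\"older ball can force its densities to stay away from zero.

\begin{remark}[Learnable horizons]
For $\kappa=0$ and $R\ge R_0$, the path law can be estimated consistently if and only if $m=o(n^{\beta/(\beta+2d)})$. For fixed $\kappa\in(0,1)$ the condition is $m=o(n^{\beta/(\beta+d)})$. In both cases the linear transfer \eqref{eq:old} reaches only horizons below $n^{\beta/(2\beta+2d)}$.
\end{remark}

\begin{remark}[Why a Hellinger rate is not enough]
Take $\kappa=0$, $R\ge R_0$ and model (P) with $\mu=\nu$. Since $H_{1/m}\le H_0$, Theorems~\ref{thm:transfer}(i) and~\ref{thm:main}(iii), applied at $m=\lceil n^{\beta/(\beta+2d)}\rceil$, show that every estimator of the transition density has worst-case squared Hellinger risk at least of order $n^{-\beta/(\beta+2d)}$. Put $z:=m\,n^{-\beta/(\beta+2d)}$ and suppose $z<1$. Multiplying a worst-case Hellinger rate by $\sqrt m$ therefore gives at best $z^{1/2}$. The minimax rate is the smaller quantity $z^{(\beta+2d)/(2\beta+2d)}$.
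\end{remark}

\begin{remark}[The two trajectory problems]
Part (ii) concerns paths started at the last observed state, which is why it needs no coverage. \citet{xu2026} instead considers a fixed initial law $\xi$ and a stationary, geometrically mixing sample, which is thinned and coupled to independent pairs. On the coupling event, part (i) applies to the retained pairs. The improvement in $m$ therefore holds in that setting too.
\end{remark}

\subsection{A sharpness example}

For a fixed anchor, linear growth in the transfer inequality cannot be avoided, even for a single marginal.

\begin{proposition}[Optimality of the transfer factor]
\label{prop:sharp}
Let $\X=\{0,1\}$, let $\mu=\nu$ be uniform, and let $\xi$ be the point mass at $0$. For every $m\ge1$ and $\eps\in(0,1/2]$ there are a kernel $K_0$ and scores $0<a\le2$, with arbitrarily small positive excess risk, such that
\[
 \TV(\xi K_0^m,\xi K_a^m)^2\ge\frac1{32}\,m(1+m\eps)\,\Excess(a).
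\]
\end{proposition}
\noindent Appendix~\ref{app:sharp} contains the proof. Here $C_{\xi,\mu,m}\le2$, so Theorem~\ref{thm:transfer}(ii) with $\kappa=0$ has the right order jointly in $m$ and $\eps$.

\section{Conclusion, Limitations, and Outlook}

The anchor strength of a contrastive objective selects the horizon at which the objective measures dynamical error. Using all dyadic strengths together gives a valid kernel whose path laws are minimax optimal at every horizon. For H\"older densities that may vanish, the hardest transitions have density of order $1/m$, and the error grows as $m^{(\beta+2d)/(2\beta+2d)}$.

The analysis has limitations. The class in Theorem~\ref{thm:main} is built from nets and uses the radius $R$, and we make no claim of computational efficiency. The trajectory guarantee is in expectation. Our upper bounds cover marginals and occupation measures, but the minimax lower bound is proved only for path laws.

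Two questions remain open. One is the minimax rate for a single $m$-step marginal, which may be smaller. The other is whether a tractable procedure attains the rate without logarithmic loss. Theorems~\ref{thm:glue} and~\ref{thm:transfer} are deterministic, so they apply to scores fitted by any method, including neural networks.

\appendix

\section{Proofs}

We repeatedly use the identity
\begin{equation}
 |u-v|=\rho_s(u,v)\bigl(\sqrt{u+s}+\sqrt{v+s}\bigr).
 \label{eq:rho}
\end{equation}
Note that $\rho_s$ is a metric, that it is nonincreasing in $s$, and that $\rho_s(u,v)$ grows as $v$ moves away from $u$ on either side.

\subsection{Proof of Theorem~\ref{thm:geometry}}
\label{app:geometry}

Fix $x$. All expectations are conditional on $X=x$. Write $\eta=\eta_a$, $\eta_0=\eta_{a_0}$ and
$b:=\sqrt{\eta\eta_0}+\sqrt{(1-\eta)(1-\eta_0)}$. Direct calculation gives
\begin{equation}
 (a_0+\tau)(1-b^2)=\frac{\tau(\sqrt a-\sqrt{a_0})^2}{a+\tau},\qquad
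 (a_0+\tau)\frac{(\eta-\eta_0)^2}{\eta(1-\eta)}=\frac{\tau(a-a_0)^2}{a(a_0+\tau)}.
 \label{eq:algebra}
\end{equation}

\pt{Part (i).}
The weights $1-\eps,\eps,1,\dots,1$ in the loss sum to $1+\tau$. Also $a_0=(a_0+\tau)\eta_0$ and $\tau=(a_0+\tau)(1-\eta_0)$. Hence, for real $\lambda$, convexity of the exponential gives
\[
 \E\exp\Bigl(\frac{\lambda D_a}{1+\tau}\Bigr)
 \le\int\frac{a_0+\tau}{1+\tau}\Bigl\{\eta_0\Bigl(\frac{\eta_0}{\eta}\Bigr)^\lambda+(1-\eta_0)\Bigl(\frac{1-\eta_0}{1-\eta}\Bigr)^\lambda\Bigr\}\dd\nu .
\]
The function $(a_0+\tau)/(1+\tau)$ integrates to one. For $\lambda=-1/2$ the expression in braces equals $b$, and $b\le1-(1-b^2)/2$. For $\lambda=1$ it equals $1+(\eta-\eta_0)^2/\{\eta(1-\eta)\}$. Both claims now follow from \eqref{eq:algebra}.

\pt{Part (ii).}
The upper bound follows from part (i) and $e^z\ge1+z$. For the lower bound,
\[
 \E D_a=\int(a_0+\tau)\,\KL\bigl(\Ber(\eta_0)\,\|\,\Ber(\eta)\bigr)\dd\nu .
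\]
By Jensen's inequality the divergence is at least $-2\log b\ge1-b^2$. Apply \eqref{eq:algebra} again. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

Write $D_t(g):=D_{a_g}(B_t)$ and $A(g):=\iint(g-k_0)^2/(g+s)\dd\nu\dd\mu$. We have $a_g\le M$, $h^2(a_g;x)=H_s^2(g;x)/(1+s)$ and $\int\chi^2(a_g;x)\mu(\mathrm dx)\le A(g)$. With $c_1:=\theta\tau/(M+\tau)$, Theorem~\ref{thm:geometry}(i) gives
\begin{equation}
 \E[e^{-2\theta D_{a_g}}\mid X=x]\le e^{-c_1H_s^2(g;x)} ,
 \label{eq:onestep}
\end{equation}
and in fact the left side is at most $1-c_1H_s^2(g;x)$.

\pt{Part (i).}
Put $S(g):=\sum_{i=1}^nD_i(g)$ and $\overline H^2(g):=\int H_s^2(g;x)\mu(\mathrm dx)$. Integrating the linear bounds of Theorem~\ref{thm:geometry}(i) over $\mu$ and using independence, we get
\[
 \E e^{-2\theta S(g)}\le e^{-c_1n\overline H^2(g)},\qquad \E e^{4\theta S(g)}\le e^{nA(g)}.
\]
By Markov's inequality and a union bound with weights $\pi$, with probability at least $1-\delta/2$,
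\[
 c_1n\overline H^2(g)\le2\theta S(g)+\log\frac1{\pi(g)}+\log\frac2\delta\qquad\text{for all }g\in\G .
\]
The estimator $\widehat g_s$ minimizes the right side. Let $g^\circ$ attain the infimum defining $\Res(s)$ within a factor two. With probability at least $1-\delta/2$ we have $4\theta S(g^\circ)\le nA(g^\circ)+\log(2/\delta)$. On both events,
\[
 c_1n\overline H^2(\widehat g_s)\le\frac n2A(g^\circ)+\log\frac1{\pi(g^\circ)}+\frac32\log\frac2\delta .
\]
Since $\Res(s)\ge1/n$, this proves the claim.

\pt{Part (ii).}
Extend the chain and its blocks to all times, and let $\F_t$ be generated by $X_0,B_1,\dots,B_t$. We drop the subscript $s$ from $V$.

\emph{Step 1: one block of $m$ transitions.}
Iterating \eqref{eq:onestep} gives
\[
 \E\Bigl[\exp\Bigl\{-2\theta\sum_{u=t+1}^{t+m}D_u(g)+c_1V^{(t)}(g)\Bigr\}\Bigm|\F_t\Bigr]\le1 .
\]
Put $c_2:=(1-e^{-c_1})/2$. By Cauchy--Schwarz, $1-e^{-c_1v}\ge2c_2(1\wedge v)$ and $\sqrt{1-z}\le1-z/2$,
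\begin{equation}
 \E\Bigl[e^{-\theta\sum_{u=t+1}^{t+m}D_u(g)}\Bigm|\F_t\Bigr]
 \le\E\bigl[e^{-c_1V^{(t)}(g)}\mid\F_t\bigr]^{1/2}
 \le1-c_2\,\E\bigl[1\wedge V^{(t)}(g)\mid\F_t\bigr].
 \label{eq:block}
\end{equation}

\emph{Step 2: the chain started from $\nu$.}
Define
\[
 W_t:=\sum_g\pi(g)e^{-\theta\sum_{u=1}^tD_u(g)},\qquad
 F_t:=-\E_\nu\log W_t,\qquad
 r_t:=\E_\nu\sum_g\Pi_{0,t}(g)\bigl(1\wedge V^{(t)}(g)\bigr).
\]
For fixed $s$ the losses are uniformly bounded, so $F_t$ is finite, and $F_0=0$. Subtracting $\mathcal L_{a_0}$ from every loss does not change $\Pi_{0,t}$. Therefore
\[
 W_{t+m}/W_t=\sum_g\Pi_{0,t}(g)\,e^{-\theta\sum_{u=t+1}^{t+m}D_u(g)}.
\]
Since $\Pi_{0,t}$ is $\F_t$-measurable and $-\log z\ge1-z$, \eqref{eq:block} yields $F_{t+m}-F_t\ge c_2r_t$. The same argument with blocks of length one shows that $F_t$ is nondecreasing. For $m\le n$ it follows that
\[
 c_2\sum_{t=0}^{n-1}r_t\le\sum_{u=0}^{m-1}(F_{n+u}-F_u)\le mF_{2n}.
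\]
Under $\E_\nu$ every state has density at most $M$. Keeping one term of $W_{2n}$ and using Theorem~\ref{thm:geometry}(ii), we get $F_{2n}\le\log(1/\pi(g))+2n\theta MA(g)$ for every $g$. Hence
\begin{equation}
 \frac1n\sum_{t=0}^{n-1}r_t\le\frac{M}{c_2}\,m\,\Res(s).
 \label{eq:regret}
\end{equation}

\emph{Step 3: an arbitrary initial law.}
For $i\ge1$ the state $X_i$ has density at most $M$, whatever the law of $X_0$. The Markov property at time $i$ gives
\[
 \E\sum_g\Pi_{i,n}(g)\bigl(1\wedge V^{(n)}(g)\bigr)\le Mr_{n-i}.
\]
Averaging over $i=1,\dots,n$ and using \eqref{eq:regret},
\begin{equation}
 \E\sum_g\overline\Pi(g)\bigl(1\wedge V^{(n)}(g)\bigr)\le\frac{M^2}{c_2}\,m\,\Res(s).
 \label{eq:average}
\end{equation}

\emph{Step 4: the median.}
We show that, for every realization,
\begin{equation}
 1\wedge V^{(n)}(\widehat g_s)\le4\sum_g\overline\Pi(g)\bigl(1\wedge V^{(n)}(g)\bigr).
 \label{eq:median}
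\end{equation}
Let $\G_0:=\{g:V^{(n)}(g)\le1\}$. If $\overline\Pi(\G_0)\le3/4$, the right side is at least one. Suppose instead that $\overline\Pi(\G_0)>3/4$, and fix $(x,y)$. Each of the sets $\{g:g(x,y)\le\widehat g_s(x,y)\}$ and $\{g:g(x,y)\ge\widehat g_s(x,y)\}$ has mass at least $1/2$. On one of them, $\rho_s(k_0,g)\ge\rho_s(k_0,\widehat g_s)$ at $(x,y)$. That set meets $\G_0$ in mass at least $1/4$, so
\[
 \rho_s^2(k_0,\widehat g_s)\le4\sum_{g\in\G_0}\overline\Pi(g)\,\rho_s^2(k_0,g)\qquad\text{at every }(x,y).
\]
Integrate in $y$ and sum over $x=X_n,\dots,X_{n+m-1}$ to obtain \eqref{eq:median}. Together with \eqref{eq:average}, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:glue}}
\label{app:glue}

We first check that Markovization is stable for the anchored discrepancy.

\begin{lemma}[Stability of Markovization]
\label{lem:markov}
If $g\ge0$ is bounded and $0<s\le1$, then $H_s(\Mk g;x)\le4H_s(g;x)$ for every $x$.
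\end{lemma}
\begin{proof}
Fix $x$, and put $c:=\int g(x,y)\nu(\mathrm dy)$ and $H:=H_s(g;x)$. By \eqref{eq:rho} and Cauchy--Schwarz,
\[
 |1-c|\le\int|k_0-g|\dd\nu\le H\sqrt{2(1+c+2s)}\le\sqrt6\,(1+\sqrt c)\,H .
\]
Thus $|1-\sqrt c|\le\sqrt6H$. Moreover $\|\rho_s(\Mk g,g)\|_{L^2(\nu)}\le\|\sqrt{\Mk g}-\sqrt g\|_{L^2(\nu)}=|1-\sqrt c|$, also when $c=0$. The triangle inequality gives the claim, since $1+\sqrt6\le4$.
\end{proof}

Fix $(x,y)$. Write $u=k_0(x,y)$, $v_j=g_j(x,y)$, $v=\widetilde g(x,y)$ and
$e_j:=\min\{\rho^2_{s_j}(u,v_j),s_j\}$. We claim that some $i\in\{0,\dots,J\}$ satisfies
\begin{equation}
 u\le Ms_i,\qquad \max\{u,v,1/m\}\ge s_i,\qquad (u-v)^2\le10M^2s_ie_i .
 \label{eq:witness}
\end{equation}

\emph{Case 1: $u\le Ms_{j_*}$.}
Take $i=j_*$. If $i<J$ then $v\ge s_i$, and if $i=J$ then $1/m\ge1/n\ge s_i$. Both $u$ and $v$ lie in $[0,Ms_i]$, so $(u-v)^2\le M^2s_i^2$. Also $v$ lies between $u$ and $v_i$, so \eqref{eq:rho} gives $(u-v)^2\le4(M+1)s_i\rho_{s_i}^2(u,v_i)$. This proves \eqref{eq:witness}.

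\emph{Case 2: $u>Ms_{j_*}$.}
Then $j_*\ge1$, $v<u$, and $2s_{j_*-1}=4s_{j_*}<u$. Let $i$ be the least index with $2s_i\le u$. Then $i<j_*$, and therefore $v_i<s_i$. Either $i=0$ or $u<2s_{i-1}=4s_i$, and in both cases $u\le Ms_i$. Finally,
\[
 \rho^2_{s_i}(u,v_i)\ge(\sqrt3-\sqrt2)^2s_i\ge s_i/10 .
\]
Thus $e_i\ge s_i/10$ and $(u-v)^2\le M^2s_i^2\le10M^2s_ie_i$. This proves \eqref{eq:witness}.

Since $u\ge\kappa$, the index in \eqref{eq:witness} belongs to $\mathcal J_\kappa$. Put $w_j:=1\wedge ms_j$. By \eqref{eq:rho} and \eqref{eq:witness},
\[
 \rho^2_{1/m}(u,v)\le\frac{(u-v)^2}{\max\{s_i,1/m\}}\le10M^2w_ie_i\le10M^2\sum_{j\in\mathcal J_\kappa}w_je_j .
\]
Integrate in $y$, sum along the path, and apply Lemma~\ref{lem:markov}:
\[
 V_{1/m}(\widehat k)\le160M^2\sum_{j\in\mathcal J_\kappa}w_j\min\{V_{s_j}(g_j),ms_j\}.
\]
Considering $ms_j\ge1$ and $ms_j<1$ separately, we see that
$1\wedge(w_j\min\{z,ms_j\})\le w_j(1\wedge z)$ for all $z\ge0$. The theorem follows because $1\wedge(C\sum_jz_j)\le C\sum_j(1\wedge z_j)$ for $C\ge1$ and $z_j\ge0$. \qed

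\subsection{Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}

\pt{Part (i).}
Put $s=1/m$, $\rho=\rho_s(k_0,\ell)$, $\Delta=|\ell-k_0|$ and $H(x)=H_s(\ell;x)$. Put also $V=V_s^{(0)}(\ell)$ and $q=\E_\xi[1\wedge V]$. We split the transitions according to the set
\[
 G:=\{(x,y):k_0\ge s,\ \Delta\le k_0/2\},
\]
and define
\[
 v(x):=\int\one_G\frac{\Delta^2}{k_0}\dd\nu,\qquad w(x):=\int\one_{G^c}\,\Delta\dd\nu .
\]
On $G$, \eqref{eq:rho} gives $\Delta^2\le2(k_0+\ell+2s)\rho^2\le9k_0\rho^2$. Everywhere it gives $\Delta\le\rho^2+2\rho\sqrt{k_0+s}$. If $k_0<s$, this is at most $\rho^2+3\sqrt s\rho$. If $k_0\ge s$ and $\Delta>k_0/2$, then $\Delta\le\rho^2+4\rho\sqrt\Delta$, so $\Delta\le(2+\sqrt5)^2\rho^2\le18\rho^2$. Hence
\begin{equation}
 v\le9H^2,\qquad w\le18H^2+3\sqrt s\,H .
 \label{eq:vw}
\end{equation}

Let $\Lambda_t:=(\ell/k_0)(X_{t-1},X_t)$, which is almost surely well defined under the $K_0$-chain. Then
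\[
 d_{\xi,m}(K_0,L)=\E_\xi\Bigl(1-\prod_{t=1}^m\Lambda_t\Bigr)_+ ;
\]
this identity needs no absolute continuity. Put $U_t:=(\Lambda_t-1)\one_G(X_{t-1},X_t)$ and $U_t':=\Lambda_t-1-U_t$. Then $|U_t|\le1/2$ and $\Lambda_t=(1+U_t)(1+U_t')$. We use three elementary inequalities: $(1-yz)_+\le(1-y)_++(1-z)_+$ for $y,z\ge0$; $1-z\le-\log z$; and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. They give
\begin{equation}
 \Bigl(1-\prod_t\Lambda_t\Bigr)_+\le\Bigl|\sum_tU_t\Bigr|+\sum_tU_t^2+\sum_t|U_t'| .
 \label{eq:split}
\end{equation}
Let $\E_{t-1}$ denote expectation given $X_0,\dots,X_{t-1}$. Since $\int(\ell-k_0)\dd\nu=0$,
\[
 |\E_{t-1}U_t|\le w(X_{t-1}),\qquad \E_{t-1}U_t^2=v(X_{t-1}),\qquad \E_{t-1}|U_t'|\le w(X_{t-1}).
\]

The indicators $I_t:=\one\{\sum_{i<t}H^2(X_i)\le1\}$ are predictable. They satisfy $\sum_{t=1}^mI_tH^2(X_{t-1})\le1\wedge V$, and they all equal one on $\{V\le1\}$. By \eqref{eq:vw}, Cauchy--Schwarz and $ms=1$,
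\[
 \bar v:=\E_\xi\sum_tI_tv(X_{t-1})\le9q,\qquad
 \bar w:=\E_\xi\sum_tI_tw(X_{t-1})\le18q+3\sqrt q .
\]
The martingale sum $\sum_tI_t(U_t-\E_{t-1}U_t)$ has second moment at most $\bar v$. Thus $\E_\xi|\sum_tI_tU_t|\le\sqrt{\bar v}+\bar w$. Using \eqref{eq:split} on $\{V\le1\}$ and the bound one elsewhere, we conclude that
\[
 d_{\xi,m}(K_0,L)\le\Prob_\xi(V>1)+\sqrt{\bar v}+\bar v+2\bar w\le46q+9\sqrt q\le55\sqrt q .
\]

\pt{Part (ii).}
Now put $s:=\eps/(1-\eps)$, $\sigma:=\kappa+1/m$ and $g:=(a-\eps)_+/(1-\eps)$. Then $g+s=\max\{a,\eps\}/(1-\eps)$ and $k_0+s=a_0/(1-\eps)$. Since $a_0\ge\eps$,
\[
 H_s^2(g;x)\le h^2(a;x)/(1-\eps).
\]
For $u\ge\kappa$ and $v\ge0$ with $v\ne u$, \eqref{eq:rho} gives
\[
 \frac{\rho_{1/m}(u,v)}{\rho_s(u,v)}=\frac{\sqrt{u+s}+\sqrt{v+s}}{\sqrt{u+1/m}+\sqrt{v+1/m}}
 \le1+2\sqrt{s/\sigma}\le\Bigl\{\frac{5(1+\eps/\sigma)}{1-\eps}\Bigr\}^{1/2}.
\]
Lemma~\ref{lem:markov}, the definition of $C_{\xi,\mu,m}$ and Theorem~\ref{thm:geometry}(ii) now yield
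\[
 \E_\xi V^{(0)}_{1/m}(\Mk g)\le\frac{80\,(1+\eps/\sigma)}{(1-\eps)^2}\,m\,C_{\xi,\mu,m}\,(1+\Gamma/\tau)\,\Excess(a).
\]
The density of $K_a$ is $\Mk g$. Apply part (i) and note that $55\sqrt{80}<500$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}
\label{app:upper}

Put $\alpha:=d/(\beta+d)\in(0,1)$, so that
$\psi_{n,m}^2=1\wedge\{m(\kappa+1/m)^{-\alpha}n^{\alpha-1}\}$.
If $m>n$, then $\psi_{n,m}^2\ge1/2$ and the bounds are trivial. We therefore assume $m\le n$. Constants $C$ depend only on $(\beta,d,R,\tau)$.

\pt{The weighted class.}
Call a set $\zeta$-separated if its members are pairwise more than $\zeta$ apart in the supremum norm. We use the entropy bound of \citet{kolmogorov1959}: for $0<\zeta\le1$, a $\zeta$-separated subset of $\mathcal H^\beta(R')$ has log-cardinality at most $C(\beta,d,R')\zeta^{-2d/\beta}$.

The sets $\mathcal U_\beta:=\bigcup_{\beta'\ge\beta}\K(\beta',R,0)$ are nested, and $\mathcal U_\beta\subset\mathcal H^\beta(2dR)$ by the mean value theorem. For integers $i,N\ge1$, let $\mathcal U_{i,N}$ be the union of those $\mathcal U_\beta$ whose $2^{-i}$-separated subsets all have at most $2^N$ members. By nestedness, every finite subset of this union lies in one of these $\mathcal U_\beta$, so the union has the same property. Let $\G_{i,N}$ be a maximal $2^{-i}$-separated subset of $\mathcal U_{i,N}$, and give each of its members the weight $2^{-i-2N}$. The total weight is at most one. Let $\G:=\bigcup_{i,N}\G_{i,N}$, and obtain $\pi$ by adding the weights of repeated members and normalizing. Assumption~\ref{ass:bounds} then holds.

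Let $k_0\in\K(\beta,R,\kappa)$ and $i\ge1$. The entropy bound gives $k_0\in\mathcal U_{i,N}$ for some $N\le C2^{2di/\beta}$. By maximality, some $g\in\G$ satisfies $\|g-k_0\|_\infty\le2^{-i}$ and $\log(e/\pi(g))\le C2^{2di/\beta}$. Take the least $i\ge1$ with $2^{-i}\le(s/n)^{\beta/(2\beta+2d)}$. Then
\begin{equation}
 \Res(s)\le\frac{2^{-2i}}s+\frac{C2^{2di/\beta}}n\le Cs^{-\alpha}n^{\alpha-1},\qquad0<s\le1 .
 \label{eq:res}
\end{equation}

\pt{Summing over anchors.}
Splitting the sum at $s_j=1/m$ gives two geometric series, and so $\sum_{j\ge0}(1\wedge ms_j)s_j^{-\alpha}\le Cm^\alpha$. If $\kappa>0$, then also $\sum_{j\in\mathcal J_\kappa}s_j^{-\alpha}\le C\kappa^{-\alpha}$. Hence
\begin{equation}
 \sum_{j\in\mathcal J_\kappa}(1\wedge ms_j)s_j^{-\alpha}\le C(\kappa+1/m)^{-\alpha}.
 \label{eq:sum}
\end{equation}
The same splitting gives $\sum_{j\ge0}(1\wedge ms_j)\le C\log(em)$.

\pt{Part (i).}
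Apply Theorem~\ref{thm:oracle}(i) at $s_j$ with failure probability $2^{-j-1}\delta$. We have $(j+1)/n\le Cs_j^{-\alpha}n^{\alpha-1}$. By \eqref{eq:res}, with probability at least $1-\delta$,
\[
 \int H^2_{s_j}(\widehat g_{s_j};x)\,\mu(\mathrm dx)\le C\Bigl\{s_j^{-\alpha}n^{\alpha-1}+\frac{\log(1/\delta)}n\Bigr\}\qquad\text{for all }j\le J .
\]
This event does not depend on $m$ or $\xi$. With the data held fixed, Theorems~\ref{thm:transfer}(i) and~\ref{thm:glue} give
\[
 d_{\xi,m}(K_0,\widehat K_n)^2\le C\,m\,C_{\xi,\mu,m}\sum_{j\in\mathcal J_\kappa}(1\wedge ms_j)\int H^2_{s_j}(\widehat g_{s_j};x)\,\mu(\mathrm dx).
\]
The high-probability bound follows from the two sums above and $d_{\xi,m}\le1$. For the expectation we may assume $\psi_{n,m}<1$. Integrating the tail bound adds a term of order $m\log(em)/n\le Cmn^{\alpha-1}\le2C\psi_{n,m}^2$.

\pt{Part (ii).}
Given the data and the reference draws, $(X_{n+t})_{t\ge0}$ is a $K_0$-chain started at $X_n$. Apply Theorem~\ref{thm:transfer}(i) conditionally, and then Theorems~\ref{thm:glue} and~\ref{thm:oracle}(ii):
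\[
 \E\,d_{X_n,m}(K_0,\widehat K_n)^2\le55^2\,\E\bigl[1\wedge V^{(n)}_{1/m}(\widehat k)\bigr]
 \le Cm\sum_{j\in\mathcal J_\kappa}(1\wedge ms_j)\Res(s_j).
\]
The claim follows from \eqref{eq:res}, \eqref{eq:sum} and $d_{X_n,m}\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}
\label{app:lower}

We use two standard results \citep[see][Chapter~2]{tsybakov2009}. The Varshamov--Gilbert lemma states that for $N\ge8$ there is a set $\Omega\subset\{0,1\}^N$ with $|\Omega|\ge2^{N/8}$ and pairwise Hamming distances at least $N/8$. Fano's inequality states that if $\KL(P_\omega\|P_*)\le I$ for all $\omega\in\Omega$ and some law $P_*$, then every test between the $P_\omega$ has maximal error probability at least $1-(I+\log2)/\log|\Omega|$.

We also need an estimate for binomial laws. Much more general estimates are known \citep{avital2026,smirnov2026}; we include a short proof of the form we use.

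\begin{lemma}[Separation of binomial laws]
\label{lem:bin}
Let $0<\sigma\le1$, let $q$ be an integer with $q\sigma\ge1/3$, and let $0\le u<v\le\sigma/6$. Then
\[
 \TV\bigl(\Bin(q,u),\Bin(q,v)\bigr)\ge\tfrac19\min\bigl\{1,\sqrt{q/\sigma}\,(v-u)\bigr\}.
\]
\end{lemma}
\begin{proof}
Put $z:=\frac12\min\{(q\sigma)^{-1/2},(q(v-u))^{-1}\}<1$. Choose a complex number $\zeta$ with $|1+\zeta|=1$ and $|\zeta|=z$. Testing both laws against $j\mapsto(1+\zeta)^j$ gives
\[
 2\,\TV\ge|(1+v\zeta)^q-(1+u\zeta)^q|=|1+u\zeta|^q\,|(1+y)^q-1|,\qquad y:=\frac{(v-u)\zeta}{1+u\zeta}.
\]
We have $|1+u\zeta|^2=1-u(1-u)z^2$. Hence $5/6\le|1+u\zeta|\le1$ and $|1+u\zeta|^{2q}\ge1-q\sigma z^2/6\ge23/24$. It follows that $q(v-u)z\le q|y|\le3/5$, and so
\[
 |(1+y)^q-1-qy|\le e^{q|y|}-1-q|y|\le q|y|/2 .
\]
Therefore $2\,\TV\ge\sqrt{23/24}\;q(v-u)z/2$, which implies the claim.
\end{proof}

\pt{Step 1: a low plateau with small perturbations.}
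Let $S:=[2/3,1]^d$ and $T:=[0,1/3]^d$. Fix a smooth probability density $p_0$ on $[0,1]^d$ that equals $1$ on $S$ and $0$ on $T$. Put
\[
 \sigma:=\max\{2\kappa,\ 1/m,\ n^{-\beta/(\beta+2d)}\}\le1,\qquad p:=\sigma+(1-\sigma)p_0 .
\]
Then $p$ is a probability density with $p\ge\sigma$, $p=1$ on $S$, and $p=\sigma$ on $T$. With $c_0:=1/8$, set
\[
 L:=\bigl\lceil6(n/\sigma)^{1/(2\beta+2d)}\bigr\rceil,\qquad N:=L^{2d}\ge36,\qquad\gamma:=c_0L^{-\beta}.
\]
The inequality $\sigma\ge n^{-\beta/(\beta+2d)}$ is equivalent to $(\sigma/n)^{\beta/(2\beta+2d)}\le\sigma$. Hence
\begin{equation}
 c_07^{-\beta}(\sigma/n)^{\beta/(2\beta+2d)}\le\gamma\le c_0\sigma,\qquad n\gamma^2/\sigma\le c_0^2N .
 \label{eq:gamma}
\end{equation}

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. Divide $S\times T$ into $N$ cubes of side $1/(3L)$, with lower corners $(x_i,y_i)$. For $\omega$ in a Varshamov--Gilbert set $\Omega$, define
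\[
 f_\omega(x,y):=\gamma\sum_{i=1}^N\omega_i\,\varphi(3L(x-x_i))\,\varphi(3L(y-y_i)),\qquad
 k_\omega(x,y):=p(y)+f_\omega(x,y).
\]
Each row of $k_\omega$ integrates to one, and $k_\omega(x,y)\ge p(y)/2\ge\kappa$ by \eqref{eq:gamma}. Derivatives of $f_\omega$ of order $j\le l+1$ are bounded by $C\gamma L^j$. Those of order $l$ therefore vary by at most $C\gamma L^l\min\{1,Lr\}\le Cc_0r^{\beta-l}$ over a distance $r$. The H\"older norm of $p$ is bounded uniformly in $\sigma$. Thus $k_\omega\in\K(\beta,R_0,\kappa)$ for some $R_0=R_0(\beta,d)$. Let $K_\omega$ denote the corresponding kernel.

\pt{Step 2: the path laws are separated.}
The function $f_\omega$ integrates to zero in each variable, $p$ is constant on $S$, and $S\cap T=\emptyset$. Consequently
\[
 \int k_\omega(x,z)k_\omega(z,y)\dd z=p(y)\qquad\text{for all }x,y .
\]
Let $\xi$ be either $\nu$ or the law with density $p$, and let $q:=\lceil m/3\rceil$. Under $P^m_{\xi,K_\omega}$ the pairs $(X_{3i},X_{3i+1})$, $0\le i<q$, are then independent, and each $X_{3i}$ has density $1$ on $S$.

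For distinct $\omega,\omega'\in\Omega$, let $E:=\{f_\omega>f_{\omega'}\}\subset S\times T$. The number of these pairs that fall in $E$ has law $\Bin(q,v)$ under $K_\omega$ and $\Bin(q,u)$ under $K_{\omega'}$, where $v=\int_Ek_\omega$ and $u=\int_Ek_{\omega'}$. We have $v\le9^{-d}\cdot3\sigma/2\le\sigma/6$ and
\[
 v-u=\tfrac12\|f_\omega-f_{\omega'}\|_1\ge\gamma\,9^{-d}\|\varphi\|_1^2/16 .
\]
Since $q\sigma\ge1/3$, Lemma~\ref{lem:bin} and \eqref{eq:gamma} give
\[
 d_{\xi,m}(K_\omega,K_{\omega'})\ge c\min\Bigl\{1,\ \sqrt m\,\sigma^{-d/(2\beta+2d)}n^{-\beta/(2\beta+2d)}\Bigr\}.
\]
If $\sigma=n^{-\beta/(\beta+2d)}$, the second entry of the minimum equals $\sqrt{m\sigma}\ge1$. Otherwise $\sigma\le2(\kappa+1/m)$. In both cases, for some $c'=c'(\beta,d)>0$,
\begin{equation}
 d_{\xi,m}(K_\omega,K_{\omega'})\ge c'\,\psi_{n,m}(\beta,\kappa).
 \label{eq:separation}
\end{equation}

\pt{Step 3: the kernels cannot be identified.}
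For every $x$ we have $\KL(k_\omega(x,\cdot)\|p)\le\int f_\omega^2(x,y)/p(y)\dd y\le\gamma^2/\sigma$. Let $P_*$ be the law of the data under the transition density $(x,y)\mapsto p(y)$. By the chain rule and \eqref{eq:gamma}, in either sampling model the law $P_\omega$ of the data under $K_\omega$ satisfies $\KL(P_\omega\|P_*)\le N/64$. Independent randomization does not change this divergence. By Fano's inequality, every test has maximal error probability at least
\[
 1-\frac1{8\log2}-\frac8N\ge\frac12 .
\]
Given $\widehat Q$, consider the test that selects the nearest $P^m_{\xi,K_\omega}$. By \eqref{eq:separation}, it can err only when the estimation error is at least $c'\psi_{n,m}/2$. Hence, for both choices of $\xi$ and in both models,
\begin{equation}
 \max_{\omega\in\Omega}\E_\omega\TV(\widehat Q,P^m_{\xi,K_\omega})\ge c'\,\psi_{n,m}(\beta,\kappa)/4 .
 \label{eq:fano}
\end{equation}
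Taking $\xi=\nu$ proves the claim in model (P).

\pt{Step 4: forecasting from the last state.}
In model (T) the target depends on $X_n$. Given an estimator $\widehat Q(X_0,\dots,X_n)$, define
\[
 \overline Q:=\int\widehat Q(X_0,\dots,X_{n-1},x)\,p(x)\dd x ,
\]
and let $\xi$ have density $p$. The conditional density of $X_n$ given the past is at least $p/2$. By convexity of total variation,
\begin{align*}
 \E_\omega\TV(\widehat Q,P^m_{X_n,K_\omega})
 &\ge\frac12\,\E_\omega\int\TV\bigl(\widehat Q(X_0,\dots,X_{n-1},x),P^m_{x,K_\omega}\bigr)p(x)\dd x\\
 &\ge\frac12\,\E_\omega\TV(\overline Q,P^m_{\xi,K_\omega}).
\end{align*}
Applying \eqref{eq:fano} to $\overline Q$ proves the claim in model (T).

Finally, let $R>1$ and $\kappa\in(0,1)$ be fixed. Repeat the construction with $\sigma=1$, so that $p\equiv1$. Choose $c_0\le1/8$ small enough, depending on $(\beta,d,R,\kappa)$, that $k_\omega\in\K(\beta,R,\kappa)$. Steps 2--4 give the lower bound $c\min\{1,\sqrt m\,n^{-\beta/(2\beta+2d)}\}$, which is at least $c\sqrt\kappa\,\psi_{n,m}(\beta,\kappa)$. \qed

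\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Let $L_u$ be the kernel that moves from $0$ to $1$ with probability $u$ and never leaves $1$. Put $p:=1/(4m)$ and $K_0:=L_p$. For $0<\zeta\le p$, let $a$ be the anchored density of $L_{p+\zeta}$. Then $0<a\le2$ and $K_a=L_{p+\zeta}$. We have
\[
 \TV(\xi K_0^m,\xi K_a^m)=(1-p)^m-(1-p-\zeta)^m\ge m\zeta(1-2p)^{m-1}\ge m\zeta/2 .
\]
The scores $a$ and $a_0$ differ only at $(0,0)$ and $(0,1)$, by at most $2\zeta$, and each of these points has $\mu\otimes\nu$-mass $1/4$. Moreover $a(0,1)\ge p+\eps$ and $a(0,0)\ge1\ge p+\eps$. Theorem~\ref{thm:geometry}(ii) gives $0<\Excess(a)\le2\zeta^2/(p+\eps)$, which tends to zero with $\zeta$. Therefore
\[
 \TV(\xi K_0^m,\xi K_a^m)^2\ge\frac{m^2(p+\eps)}8\,\Excess(a)\ge\frac{m(1+m\eps)}{32}\,\Excess(a).
\]
This is the claimed inequality. \qed

\end{document}
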